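# Robust CVaR and VaR portfolio rules from a single least favorable distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the portfolio rule of Paç and Pınar for minimizing worst-case Conditional Value-at-Risk (CVaR). Short sales are allowed, the covariance matrix is known and positive definite, and the mean lies in an ellipsoid shaped by that matrix. A target mean return above the riskless rate must be met throughout the ellipsoid. The rule is optimal when the radius of the ellipsoid is below the highest Sharpe ratio and the confidence level reaches an explicit threshold. Otherwise the problem is infeasible or unbounded. The proof uses the Cauchy–Schwarz inequality and one distribution, made of an atom and a normal component, that bounds the risk of all feasible portfolios at once. It needs no minimax theorem, projection property or optimality conditions. The same construction treats Value-at-Risk (VaR) and the market without a riskless asset. We also correct the original statements on the critical radius, on worst-case VaR, and on unboundedness without a riskless asset.

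**Keywords** Robust portfolio choice · Conditional Value-at-Risk · Value-at-Risk · Least favorable distribution · Ellipsoidal uncertainty

**Mathematics Subject Classification** 91G10 · 90C47 · 60E15

## 1 Introduction

VaR and CVaR depend on the tail of the return distribution, about which an investor usually knows little. One response is to minimize their worst values over all distributions that agree with the available moments. El Ghaoui et al. (2003) did so for VaR, and Chen et al. (2011) obtained a closed-form CVaR portfolio for a market of risky assets. Paç and Pınar (2014), hereafter PP, added a riskless asset, a target mean return and an ellipsoid of possible means. Their main result is their Theorem 3, whose case of a known mean is their Theorem 1. It says that the investor holds a multiple of the tangency portfolio and acts as if the highest Sharpe ratio were reduced by the radius of the ellipsoid. A similar reduction appears in the mean-variance model of Garlappi et al. (2007). Our purpose is to prove this result by a simpler argument.

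The earlier proofs that we know first compute the worst-case risk of every portfolio and then minimize the resulting function. PP compute it using a minimax theorem, a projection lemma and a sharp univariate moment bound. They then solve a conic program through its Karush–Kuhn–Tucker conditions. Shorter computations are available. The projection property (Popescu 2007; Yu et al. 2009) reduces the worst case to one dimension, as does the standard risk coefficient of Nguyen et al. (2021). Kuhn et al. (2024) settle the univariate problem by placing CVaR between the worst-case VaR and an upper bound due to Scarf (1958). Along this route one still proves a reduction to one dimension, a univariate bound and its sharpness, and then solves the portfolio problem. Li (2018) and Cai et al. (2026) follow the same plan for more general risks.

Our proof of the main theorem never computes the worst-case risk function. We exhibit one admissible distribution with a crash of probability $1-\theta$, where $\theta$ is the confidence level. In the crash, the vector of excess returns is a nonpositive multiple of its own mean. Every portfolio that meets the target must therefore suffer a certain minimum loss, and a one-line estimate shows that the CVaR of the proposed portfolio never exceeds that loss. This single observation replaces the reduction to one dimension, the sharpness argument and the optimization. It also yields uniqueness above the threshold.

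The ingredients are classical. Lemma 1 below is the easy half of Scarf's bound, proved in the manner of Gallego and Moon (1993). Distributions consisting of an atom and a moment-matching remainder show that the multivariate Chebyshev inequality is sharp (Marshall and Olkin 1960; Bertsimas and Popescu 2005). The ellipsoid on which our atom lies appears in El Ghaoui et al. (2003), and Kim and Boyd (2008) use least favorable moments for the Sharpe ratio. Our contribution is to choose one such distribution so that it certifies optimality against all competing portfolios. We have not found this argument in the literature.

Section 2 proves two bounds for a fixed mean. Section 3 deduces the main theorem and then treats VaR. Section 4 applies the construction without a riskless asset. Three assertions of PP are incorrect as printed, and we identify each where it arises. All of their portfolio formulas are recovered under their hypotheses.

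## 2 Two CVaR bounds under distribution ambiguity

The market has a riskless asset with return $R$ and $n$ risky assets with random return vector $\xi$. Let $e$ be the vector of ones. An investor with unit wealth who holds $x\in\mathbb R^n$ in the risky assets has loss

$$f(x,\xi)=-R-x^T(\xi-Re).$$

Fix $\theta\in(0,1)$ and put $\kappa=\sqrt{\theta/(1-\theta)}$, so that $1+\kappa^2=1/(1-\theta)$. If $\xi$ has distribution $\pi$ with finite mean, then

$$\mathrm{CVaR}^\pi_\theta(x)=\min_{\gamma\in\mathbb R}\Big\{\gamma+\frac1{1-\theta}\,\mathbb E_\pi\big[(f(x,\xi)-\gamma)_+\big]\Big\}.\tag{1}$$

The minimum is attained, and the smallest minimizer is $\mathrm{VaR}^\pi_\theta(x)$, the lower $\theta$-quantile of the loss (Rockafellar and Uryasev 2002). In particular, VaR does not exceed CVaR.

Fix a positive definite matrix $\Gamma$, and let $\mathbb D(m)$ be the set of distributions with mean $m$ and covariance $\Gamma$. Write $\sigma(x)=\sqrt{x^T\Gamma x}$ and $\|v\|=\sqrt{v^T\Gamma^{-1}v}$. The Cauchy–Schwarz inequality reads

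$$|x^Tv|\le\sigma(x)\,\|v\|.\tag{2}$$

For $v\neq0$, equality holds exactly when $x$ is a multiple of $\Gamma^{-1}v$.

**Lemma 1** *For every $\pi\in\mathbb D(m)$ and every $x$,*

$$\mathrm{CVaR}^\pi_\theta(x)\le f(x,m)+\kappa\,\sigma(x).$$

*Proof* The case $x=0$ is trivial. Otherwise, since (1) commutes with shifts and positive scalings of the loss, it suffices to treat a loss $L$ with mean $0$ and variance $1$. For $\gamma=(\kappa-1/\kappa)/2$,

$$2\,\mathbb E(L-\gamma)_+=\mathbb E|L-\gamma|-\gamma\le\sqrt{1+\gamma^2}-\gamma=1/\kappa .$$

Hence (1) is at most $\gamma+(1+\kappa^2)/(2\kappa)=\kappa$. □

**Lemma 2** *Let $\|z\|=1$. There is a distribution $\pi\in\mathbb D(m)$ with mass at least $1-\theta$ at $m-\kappa z$ such that, for all $x$,*

$$\mathrm{CVaR}^\pi_\theta(x)\ge f(x,m-\kappa z).$$

*The inequality is strict unless $x$ is a multiple of $\Gamma^{-1}z$.*

*Proof* By (2), the matrix $\Gamma-zz^T$ is positive semidefinite. Let $\pi$ be the mixture of a point mass and a degenerate normal distribution

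$$\pi=(1-\theta)\,\delta_{m-\kappa z}+\theta\,N\Big(m+\frac z\kappa,\ \frac{\Gamma-zz^T}{\theta}\Big).$$

Its mean is $m$, because $(1-\theta)\kappa=\theta/\kappa$. Its covariance is $\theta zz^T+(1-\theta)zz^T+(\Gamma-zz^T)=\Gamma$.

Put $c=f(x,m-\kappa z)$. The atom alone makes the expression in braces in (1) at least $\gamma+(c-\gamma)_+\ge c$. If $x$ is not a multiple of $\Gamma^{-1}z$, the loss has positive variance under the normal component, which then adds a positive amount for every $\gamma$. □

## 3 The optimal rule with a riskless asset under distribution and mean return ambiguity

Let $\mu$ be the nominal mean and let $\epsilon\ge0$. The admissible means and distributions are

$$U=\{m:\|m-\mu\|\le\sqrt\epsilon\},\qquad \mathbb D=\bigcup_{m\in U}\mathbb D(m).$$

Write $\mathrm{RCVaR}_\theta(x)=\sup_{\pi\in\mathbb D}\mathrm{CVaR}^\pi_\theta(x)$. For a target $d>R$, the problem is

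$$\min_{x\in\mathbb R^n}\ \mathrm{RCVaR}_\theta(x)\quad\text{subject to}\quad x^T(m-Re)\ge d-R\ \text{ for all } m\in U.\tag{3}$$

Set $\tilde\mu=\mu-Re$, $H=\|\tilde\mu\|^2$ and $s=\sqrt H-\sqrt\epsilon$. For $s>0$, the condition $\theta\ge s^2/(1+s^2)$ is the same as $\kappa\ge s$.

**Theorem 1** *Let $\Gamma\succ0$, $\theta\in(0,1)$, $\epsilon\ge0$ and $d>R$.*

1. *If $\epsilon<H$ and $\theta\ge s^2/(1+s^2)$, then*
$$x^*=\frac{d-R}{(\sqrt H-\sqrt\epsilon)\sqrt H}\,\Gamma^{-1}\tilde\mu$$
*solves (3), with value $-R+(\kappa/s-1)(d-R)$. It is the only solution if $\theta>s^2/(1+s^2)$.*
2. *If $\epsilon<H$ and $\theta<s^2/(1+s^2)$, then (3) is unbounded below.*
3. *If $\epsilon\ge H$, then (3) is infeasible.*

*Proof* If $\epsilon\ge H$, then $Re\in U$, and the constraint at $m=Re$ reads $0\ge d-R$. This proves part 3.

Let $\epsilon<H$, and put $z=\tilde\mu/\sqrt H$, $u=\Gamma^{-1}z$ and $t^*=(d-R)/s$. Then $\|z\|=\sigma(u)=z^Tu=1$ and $x^*=t^*u$. By (2), every $m\in U$ satisfies

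$$u^T(m-Re)=\sqrt H+u^T(m-\mu)\ge s.$$

So for $t\ge t^*$ the portfolio $tu$ is feasible, and Lemma 1 gives

$$\mathrm{RCVaR}_\theta(tu)\le-R+(\kappa-s)\,t.\tag{4}$$

If $\kappa<s$, letting $t\to\infty$ proves part 2.

Now let $\kappa\ge s$. Take the mean $m=\mu-\sqrt\epsilon\,z=Re+sz$, which lies in $U$, and let $\pi^*$ be the distribution of Lemma 2. Its atom is at $Re-(\kappa-s)z$. For any feasible $x$, the constraint at this $m$ says $z^Tx\ge t^*$. Therefore

$$\mathrm{RCVaR}_\theta(x)\ \ge\ \mathrm{CVaR}^{\pi^*}_\theta(x)\ \ge\ -R+(\kappa-s)\,z^Tx\ \ge\ -R+(\kappa-s)\,t^*.\tag{5}$$

By (4), $x^*$ attains this bound. Equality in (5) forces $x$ to be a multiple of $u$, by Lemma 2. If $\kappa>s$, it also forces $z^Tx=t^*$, so that $x=x^*$. □

This completes the proof of the main result. The case $\epsilon=0$ is Theorem 1 of PP. Parts 1 and 3 contain parts 1 and 3 of their Theorem 3, with no constraint qualification. Part 2 of their Theorem 3 calls the problem unbounded at $\epsilon=H$. It is in fact infeasible there, although the positions $x^*$ do grow without bound as $\epsilon\uparrow H$.

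In the setting of part 1, the pair $(x^*,\pi^*)$ is a saddle point, and $\pi^*$ does not depend on the target $d$. For $\kappa>s$, solving for $d$ in terms of the optimal value $v$ gives the efficient frontier $d=(\kappa R+sv)/(\kappa-s)$ found by PP.

We turn to $\mathrm{RVaR}_\theta(x)=\sup_{\pi\in\mathbb D}\mathrm{VaR}^\pi_\theta(x)$. The following identity is known; see El Ghaoui et al. (2003), Yu et al. (2009) and Zymler et al. (2013) for a fixed mean, and Lotfi and Zenios (2016) for ambiguous moments. The two lemmas prove it directly.

**Theorem 2** *Let $\Gamma\succ0$, $\theta\in(0,1)$ and $\epsilon\ge0$. For every $x$,*

$$\mathrm{RVaR}_\theta(x)=\mathrm{RCVaR}_\theta(x)=f(x,\mu)+(\kappa+\sqrt\epsilon)\,\sigma(x).\tag{6}$$

*Consequently, Theorem 1 holds unchanged with $\mathrm{RVaR}_\theta$ as the objective.*

*Proof* Lemma 1 and (2) show that the right side is at least $\mathrm{RCVaR}_\theta(x)$, which is at least $\mathrm{RVaR}_\theta(x)$. The case $x=0$ is trivial, so let $x\ne0$ and put $z=\Gamma x/\sigma(x)$ and $m=\mu-\sqrt\epsilon\,z$. Apply Lemma 2 at a level $\theta'<\theta$, with corresponding coefficient $\kappa'$. The loss then equals $f(x,\mu)+(\kappa'+\sqrt\epsilon)\sigma(x)$ with probability greater than $1-\theta$, so its $\theta$-quantile is at least this number. Let $\theta'\uparrow\theta$. □

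The function that PP call robust VaR, for $\theta>1/2$, is the right side of (6) with $\kappa$ replaced by the smaller number

$$\frac{2\theta-1}{2\sqrt{\theta(1-\theta)}}.$$

By Theorem 2, it is not the worst-case VaR at level $\theta$. However, this number is the value of $\kappa$ at level $(2\theta-1)^2$, so their function is $\mathrm{RCVaR}_{(2\theta-1)^2}$. For $\epsilon<H$, Theorem 1 at that level gives the rule $x^*$ with the threshold

$$\theta\ge\frac12+\frac{s}{2\sqrt{1+s^2}}.$$

This recovers their Theorems 2 and 4 for the objective they use, with the same correction at $\epsilon=H$.

## 4 When no riskless asset is available

We now impose $e^Tx=1$ and drop the target. The loss is $f(x,\xi)=-x^T\xi$ whatever the value of $R$, so the lemmas and (6) still apply. Assume that $\mu$ is not a multiple of $e$, and put

$$A=\mu^T\Gamma^{-1}\mu,\qquad B=e^T\Gamma^{-1}\mu,\qquad C=e^T\Gamma^{-1}e,$$

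$$a=\sqrt{A-B^2/C}>0,\qquad K=\kappa+\sqrt\epsilon .$$

This time we arrange for all assets to have the same return in the crash. Suppose $K\ge a$, and let

$$D=\sqrt{C(K^2-a^2)},\qquad r=(B-D)/C.$$

Then $\|\mu-re\|^2=a^2+C(r-B/C)^2=K^2$, so $z=(\mu-re)/K$ has norm one. Apply Lemma 2 with $m=\mu-\sqrt\epsilon\,z$. The atom is at $\mu-Kz=re$, and hence

$$\mathrm{RCVaR}_\theta(x)\ge-r\quad\text{whenever } e^Tx=1.\tag{7}$$

The inequality is strict unless $x$ is a multiple of $\Gamma^{-1}(\mu-re)$, a vector whose entries sum to $B-rC=D$.

If $K>a$, exactly one such multiple is feasible, namely $x^*=\Gamma^{-1}(\mu-re)/D$. It has $\sigma(x^*)=K/D$ and $\mu^Tx^*=r+K^2/D$, so by (6) it attains the bound $-r$.

If $K\le a$, consider the feasible portfolios

$$x_t=\Gamma^{-1}e/C+t\,\Gamma^{-1}\big(\mu-(B/C)e\big).$$

By (6),

$$\mathrm{RCVaR}_\theta(x_t)=-B/C-ta^2+K\sqrt{1/C+t^2a^2}.$$

As $t\to\infty$, this tends to $-\infty$ if $K<a$, and to $-B/C=-r$ if $K=a$. In the latter case $D=0$, so (7) is strict for every feasible $x$. Together with Theorem 2, these calculations establish the following.

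**Theorem 3** *Let $\Gamma\succ0$, $\theta\in(0,1)$ and $\epsilon\ge0$, and let $\mu$ not be a multiple of $e$. Consider minimizing $\mathrm{RCVaR}_\theta$, or equivalently $\mathrm{RVaR}_\theta$, subject to $e^Tx=1$.*

1. *If $\kappa+\sqrt\epsilon>a$, the optimal value is $(D-B)/C$, and the unique solution is*
$$x^*=\frac1D\,\Gamma^{-1}\mu+\Big(\frac1C-\frac B{CD}\Big)\Gamma^{-1}e.$$
2. *If $\kappa+\sqrt\epsilon=a$, the infimum is $-B/C$ and is not attained.*
3. *If $\kappa+\sqrt\epsilon<a$, the problem is unbounded below.*

Theorem 5 of PP gives this portfolio under the condition $\epsilon>(a-\kappa)^2$, which implies ours. Its VaR part follows at level $(2\theta-1)^2$, as in Sect. 3. Their assertion that the problem is unbounded whenever $\epsilon\le(a-\kappa)^2$ fails in two cases. A solution exists for every $\epsilon$ when $\kappa>a$, and the infimum is finite when $\kappa+\sqrt\epsilon=a$.

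Setting $\epsilon=0$ recovers the portfolio of Theorem 2.9 in Chen et al. (2011).

**Corollary 1** *Under the assumptions of Theorem 3 with $\epsilon=0$, an optimal portfolio exists if and only if $\theta/(1-\theta)>A-B^2/C$. It is then given by Theorem 3 with $D=\sqrt{C\kappa^2-AC+B^2}$.*
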